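# On local attraction of quasi-Newton SQP and linearly constrained Lagrangian methods to critical multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** For problems with nonunique Lagrange multipliers, Izmailov and Solodov attributed the slow convergence of quasi-Newton sequential quadratic programming (SQP) and of linearly constrained Lagrangian methods to attraction to critical multipliers. Their theorem is a posteriori: it assumes convergence and, for quasi-Newton methods, a Dennis–Moré-type condition. We prove the attraction itself, for the full-step methods with their actual update formulas, for $C^4$ data and any rank deficiency of the equality constraints. Near a critical direction satisfying two regularity conditions, there is an open set of initial data from which the primal iterates converge with ratio exactly $1/2$ and the dual iterates converge to a critical multiplier. The initial quasi-Newton matrix has to be close to one that is adapted to this direction and satisfies an explicit spectral condition. For updates of Powell-symmetric-Broyden type, this condition is sharp for local stability, apart from the borderline case. For BFGS, DFP and SR1 we use a stronger spectral condition and a sign condition on third derivatives. Powell's damping is then never activated, whereas with the strictly opposite sign it is always activated eventually. The Dennis–Moré condition is a conclusion, and it holds even in cases where the BFGS matrices grow exponentially.

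**Keywords** Degenerate constraints · Critical multiplier · SQP · BFGS update · Linearly constrained Lagrangian method

**Mathematics Subject Classification** 90C30 · 90C53 · 90C55 · 65K05

## 1 Introduction

We study the equality-constrained problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0, \tag{1}
$$

where $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ are of class $C^4$ near a stationary point $\bar x$. We place $\bar x$ at the origin. Let $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$, and set

$$
\Lambda=\Big\{\lambda\ \Big|\ \frac{\partial L}{\partial x}(0,\lambda)=0\Big\},\qquad H(\lambda)=\frac{\partial^2L}{\partial x^2}(0,\lambda),\qquad K=\ker F'(0).
$$

The constraints are degenerate: $\operatorname{rank}F'(0)<l$, so the multiplier set $\Lambda$ is an affine set of positive dimension. Let $\Pi$ be the orthogonal projector onto $K$.

**Definition 1** A pair $(z,\lambda)\in(K\setminus\{0\})\times\Lambda$ is *critical* if $\Pi H(\lambda)z=0$. A multiplier is *critical* if it belongs to a critical pair.

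This is the notion of criticality used in [8,9]. It is incompatible with the second-order sufficient condition (SOSC)

$$
\langle H(\lambda)z,z\rangle>0\quad\forall z\in K\setminus\{0\}. \tag{2}
$$

Izmailov and Solodov [9] observed that MINOS and SNOPT typically converge slowly, and to critical multipliers, when such multipliers exist. These solvers are based on the linearly constrained Lagrangian (LCL) method and on quasi-Newton SQP. The main result of that paper, [9, Theorem 2], concerns a subsequence along which $x^k\to0$, while $\lambda^k$ and $\lambda^{k+1}$ tend to the same noncritical multiplier. It shows that the corresponding primal steps are superlinear, and that $x^k$ approaches the origin tangentially to the zero set of a certain quadratic mapping. For quasi-Newton SQP, a Dennis–Moré-type condition is assumed. The theorem thus describes what a noncritical limit would entail. It does not show that either method converges to a critical multiplier, nor that an update formula produces the assumed condition.

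Later characterizations of primal superlinear convergence [3,17,19] also start from a convergent sequence. The first a priori attraction results are due to Uskov [18] and to Izmailov and Uskov [11]; see also the survey [10]. They treat the exact Newton method on fully quadratic problems. Izmailov, Kurennoy and Solodov [7], extending the work of Griewank [4], proved attraction for perturbed Newton methods applied to equations that are 2-regular in a null direction. Their iteration matrices approach the true Jacobian, which secant matrices need not do. Decker and Kelley [2] and Mannel [12] analyzed Broyden's method at simple singular roots. That method approximates the whole Jacobian and has the ratio $(\sqrt5-1)/2$, whereas SQP linearizes the constraints exactly. We know of no earlier a priori attraction theorem for SQP with a secant update.

Theorem 2 below is such a theorem, and it also covers the LCL method. Convergence, criticality of the limit, the exact primal rate and the Dennis–Moré condition are all derived from assumptions on the problem and on the initial data. The methods take full steps. The result is local in the direction of $x^0$, and it restricts the initial matrix or multiplier. We do not claim that convergence to noncritical multipliers is impossible.

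Two classical ideas enter the proof: measuring the iterates against the ratio $1/2$ of Newton's method at singular roots [4], and summing the changes of the matrices along the trajectory, in the spirit of [1]. Two further effects must be handled. Each secant equation reflects the previous step, which creates a delay and a stability threshold. In addition, the denominators of the BFGS formula vanish relative to the squared step, and the matrices can be unbounded.

Section 2 describes the methods. Section 3 introduces the assumptions and shows when they can be met. Section 4 proves the main theorem, and Sect. 5 examines its sharpness. Section 6 removes the restrictions on the initial matrix when $l=n$, and treats inequality constraints.

We shall use the following form of Lyusternik's theorem [6].

**Theorem 1** *Let $\Psi$ be a $C^1$ mapping between finite-dimensional spaces, with $\Psi(\bar u)=0$ and $\Psi'(\bar u)$ surjective. Then $\operatorname{dist}(u,\Psi^{-1}(0))=O(\|\Psi(u)\|)$ as $u\to\bar u$.*

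## 2 A common framework for the methods

With $s^k=x^{k+1}-x^k$, each of the methods satisfies

$$
\frac{\partial L}{\partial x}(x^k,\lambda^{k+1})+H_ks^k+\theta^k=0, \tag{3}
$$

$$
F(x^k)+F'(x^k)s^k=0, \tag{4}
$$

with a symmetric matrix $H_k$ and a perturbation $\theta^k$.

### 2.1 Linearly constrained Lagrangian methods

The LCL subproblem [13,16] is

$$
\text{minimize } L(x,\lambda^k)+\frac{c_k}2\|F(x)\|^2\quad\text{subject to } F(x^k)+F'(x^k)(x-x^k)=0,
$$

where the parameters $c_k\ge0$ have a fixed upper bound. As in [9], $x^{k+1}$ is a stationary point nearest to $x^k$, and $\lambda^{k+1}-\lambda^k$ is an associated multiplier. Stationarity is equivalent to (3), (4) with $H_k=H(\lambda^k)$ and $\theta^k=\theta_k(s^k)$, where

$$
\begin{aligned}
\theta_k(s)={}&\frac{\partial L}{\partial x}(x^k+s,\lambda^k)-\frac{\partial L}{\partial x}(x^k,\lambda^k)-H(\lambda^k)s\\
&+c_kF'(x^k+s)^{\mathrm T}\big(F(x^k+s)-F(x^k)-F'(x^k)s\big).
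\end{aligned}
$$

For bounded $\lambda^k$ we have $\theta_k(s)=O(\|s\|^2+\|s\|\|x^k\|)$.

### 2.2 Quasi-Newton SQP

Here $\theta^k=0$, and the matrices satisfy the secant equation

$$
H_{k+1}s^k=y^k,\qquad y^k=\frac{\partial L}{\partial x}(x^{k+1},\lambda^{k+1})-\frac{\partial L}{\partial x}(x^k,\lambda^{k+1}). \tag{5}
$$

Put $\hat a_k=\langle H_ks^k,s^k\rangle$ and $\hat b_k=\langle y^k,s^k\rangle$. The *Broyden class* [14] is given, with the index $k$ omitted on the right, by

$$
H_{k+1}=H-\frac{Hs(Hs)^{\mathrm T}}{\hat a}+\frac{yy^{\mathrm T}}{\hat b}+\phi\,\hat a\Big(\frac y{\hat b}-\frac{Hs}{\hat a}\Big)\Big(\frac y{\hat b}-\frac{Hs}{\hat a}\Big)^{\mathrm T}. \tag{6}
$$

We require $|\phi_k|\le\bar\phi$, for a fixed $\bar\phi$, whenever $1/5\le\hat b_k/\hat a_k\le3/4$. This includes BFGS ($\phi_k=0$), DFP ($\phi_k=1$) and SR1 ($\phi_k=\hat b_k/(\hat b_k-\hat a_k)$). Positive definiteness is preserved if $\hat b_k>0$ and $\phi_k\ge0$.

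Powell's damped BFGS update [15] coincides with BFGS when

$$
\hat b_k\ge\hat a_k/5. \tag{7}
$$

Otherwise it replaces $y^k$ by the convex combination of $y^k$ and $H_ks^k$ that gives equality in (7).

A symmetric update satisfying (5) is said to be *of PSB type* if, for a fixed $\gamma$,

$$
\|H_{k+1}-H_k\|\le\gamma\,\|y^k-H_ks^k\|/\|s^k\|. \tag{8}
$$

The Powell-symmetric-Broyden (PSB) update [1] satisfies (8) with $\gamma=3$.

## 3 A quadratic model and regular critical pairs

The delay is already visible for $f(x)=Wx_2^2/2$ and $F(x)=x_1^2/2$ on $\mathbf R^2$. Take $x_1^0\ne0$ and a secant update that keeps the $(2,2)$ entry of $H_k$ equal to $M\ne0$. By (4), $x_1^{k+1}=x_1^k/2$. Eliminating the off-diagonal entry from the second rows of (3) and (5) gives

$$
2Mx_2^{k+1}=(M-W)(3x_2^k-x_2^{k-1}).
$$

Hence the slope $x_2^k/x_1^k$ obeys a recurrence with characteristic equation $\zeta^2M=(3\zeta-2)(M-W)$. The matrix form of this equation will govern the general case.

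Let $P$ be the orthogonal projector onto $\ker F'(0)^{\mathrm T}$, so that $\Lambda$ is parallel to $\operatorname{im}P$. Write $P^\perp=I-P$, $\Pi^\perp=I-\Pi$, and

$$
J(z)=F'(0)+PF''(0)[z].
$$

Then $\ker J(z)\subset K$, $J(z)^{\mathrm T}P^\perp=F'(0)^{\mathrm T}$, and

$$
H(\lambda+\mu)z=H(\lambda)z+J(z)^{\mathrm T}\mu\quad\forall\mu\in\operatorname{im}P. \tag{9}
$$

When $\operatorname{rank}J(z)=l$, let $\Pi(z)$ be the orthogonal projector onto $\ker J(z)$, and put $Y(z)=P(J(z)J(z)^{\mathrm T})^{-1}J(z)$. Since $\operatorname{im}(J(z)^{\mathrm T}P^\perp)=K^\perp$, we have

$$
Y(z)J(z)^{\mathrm T}=P,\qquad Y(z)\Pi^\perp=0,\qquad \Pi\big(I-J(z)^{\mathrm T}Y(z)\big)=\Pi(z). \tag{10}
$$

**Definition 2** A critical pair $(\bar z,\bar\lambda)$ is *regular* if $\operatorname{rank}J(\bar z)=l$ and $W=Z^{\mathrm T}H(\bar\lambda)Z$ is nonsingular, where the columns of $Z$ form an orthonormal basis of $\ker J(\bar z)$.

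The rank condition is 2-regularity of $F$ in the direction $\bar z$. Nonsingularity of $W$ implies $\bar z\notin\ker J(\bar z)$.

For a nonsingular symmetric matrix $M$ of order $n-l$, let $\rho(M)$ be the largest modulus of a root of

$$
\det\big(\zeta^2M-(3\zeta-2)(M-W)\big)=0. \tag{11}
$$

Thus $\rho(W)=0$. If $l=n$, all conditions involving $Z$ are void, and we set $\rho(M)=0$.

If $W\succ0$, equation (11) splits into the equations $\zeta^2-3\epsilon\zeta+2\epsilon=0$, where $\epsilon$ runs through the real eigenvalues of $I-M^{-1}W$. Both roots have modulus less than $r\in(0,1]$ exactly when $2|\epsilon|<r^2$ and $3r|\epsilon|<r^2+2\epsilon$. This means $-r^2/(2+3r)<\epsilon<r^2/2$. Therefore, for $W\succ0$,

$$
\rho(M)<1\iff\tfrac56W\prec M\prec2W,\qquad 
\rho(M)<\tfrac1{\sqrt2}\iff\tfrac{2+3\sqrt2}7W\prec M\prec\tfrac43W. \tag{12}
$$

For the Broyden class we also need a sign condition on $\kappa(z,\lambda)=\frac{\partial^3L}{\partial x^3}(0,\lambda)[z,z,z]$:

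(S) $\kappa(z,\lambda)\ge0$ for all critical pairs $(z,\lambda)$ near $(\bar z,\bar\lambda)$.

It holds if $\kappa(\bar z,\bar\lambda)>0$, and also if $f$ and $F$ are polynomials of degree at most two.

**Proposition 1**

(i) *Suppose that SOSC (2) holds with some $\tilde\lambda\in\Lambda$, and that $\operatorname{rank}J(z)=l$ for some $z\in K$. Then, for almost every sufficiently small symmetric matrix $Q$, the problem with objective $f(x)+\frac12\langle Qx,x\rangle$ has a regular critical pair with $W\succ0$.*

(ii) *If $(\bar z,\bar\lambda)$ is a regular critical pair, then there are regular critical pairs satisfying* (S) *arbitrarily close to $(\bar z,\bar\lambda)$ or to $(-\bar z,\bar\lambda)$.*

*Proof* (i) The mapping $z\mapsto\frac12PF''(0)[z,z]$ from $K$ to $\operatorname{im}P$ is a submersion exactly where $\operatorname{rank}J(z)=l$. Its image therefore has interior points and, by Sard's theorem, contains a nonzero regular value. The corresponding level set $\mathcal M$ is a closed submanifold of $K$. It avoids the origin, and its tangent spaces are $\ker J(z)$.

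Let $\varphi_Q(z)=\frac12\langle(H(\tilde\lambda)+Q)z,z\rangle$. The mapping $Q\mapsto Qz$ is surjective for $z\ne0$. By the parametric transversality theorem [5], for almost every $Q$ all stationary points of $\varphi_Q$ on $\mathcal M$ are nondegenerate. For small $Q$, the function $\varphi_Q$ is coercive on $K$, so it has a minimizer $\bar z$ on $\mathcal M$, with a multiplier $\mu\in\operatorname{im}P$. By (9), $(\bar z,\tilde\lambda+\mu)$ is a critical pair of the perturbed problem. Its matrix $W$ is the Hessian of $\varphi_Q|_{\mathcal M}$ at $\bar z$, and so $W\succ0$.

(ii) If $\kappa$ vanishes at all nearby critical pairs, (S) holds. Otherwise there are critical pairs with $\kappa\ne0$ arbitrarily close, and they are regular by continuity. Replacing $z$ by $-z$ preserves criticality and regularity, and changes the sign of $\kappa$. □

## 4 Theoretical analysis of local attraction

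Fix a regular critical pair $(\bar z,\bar\lambda)$, and write $\bar H=H(\bar\lambda)$. A symmetric matrix $H_*$ is called *adapted* if $Z^{\mathrm T}H_*\bar z=0$. For such a matrix set

$$
\mu_*=Y(\bar z)H_*\bar z,\qquad\lambda_*=\bar\lambda+\mu_*,\qquad\lambda_*^k=\bar\lambda+2^{-k}\mu_*,\qquad W_k=Z^{\mathrm T}H(\lambda_*^k)Z.
$$

By (9) and (10), $H_*=H(\lambda)$ is adapted for every $\lambda\in\Lambda$, and then $\lambda_*=\lambda$. If $H_*\bar z=\bar H\bar z$, then $H_*$ is adapted and $\mu_*=0$.

We consider initial data, with symmetric $H_0$, such that

$$
x^0=t_0z^0,\qquad0<t_0\le\delta,\qquad\|z^0-\bar z\|\le\delta,\qquad\|H_0-H_*\|\le\delta. \tag{13}
$$

For the LCL method, the last inequality is replaced by $\|\lambda^0-\lambda_*\|\le\delta$.

**Theorem 2** *Let $(\bar z,\bar\lambda)$ be a regular critical pair, let $H_*$ be adapted, and let one of the following hold.*

(A) *The method is SQP with an update of the Broyden class. Condition* (S) *holds, $\langle H_*\bar z,\bar z\rangle>0$, the matrix $M=Z^{\mathrm T}H_*Z$ is nonsingular, and $\max\{1/2,\rho(M)\}<q<1/\sqrt2$.*

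(B) *The method is SQP with an update of PSB type. Either $H_*\bar z=\bar H\bar z$ or $l=n$. The matrix $M=Z^{\mathrm T}H_*Z$ is nonsingular, and $\max\{1/2,\rho(M)\}<q<1$.*

(C) *The method is LCL, $H_*=H(\lambda_*)$, all $W_k$ ($k\ge0$) are nonsingular, and $1/2<q<1$.*

*Then there exist $\bar\delta,C>0$ such that, for every $\delta\in(0,\bar\delta]$ and all initial data (13), the method is well defined. There is a critical pair $(z^\infty,\lambda^\infty)$ within $C\delta$ of $(\bar z,\bar\lambda)$ such that*

$$
\Big\|\frac{2^kx^k}{t_0}-z^\infty\Big\|+\big\|\lambda^k-\lambda^\infty-2^{-k}\mu_*\big\|\le C\delta q^k\quad\forall k\ge1. \tag{14}
$$

*In particular, $\|x^{k+1}\|/\|x^k\|\to1/2$, and $\{\lambda^k\}$ converges to a critical multiplier. Moreover:*

(i) *In cases* (A) *and* (B),

$$
(H_k-H(\lambda^\infty))s^k=O(\|s^k\|),\qquad\Pi(H_k-H(\lambda^\infty))s^k=o(\|s^k\|). \tag{15}
$$

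(ii) *In case* (B) *with $H_*\bar z=\bar H\bar z$, we have $\|H_k-H_*\|\le C\delta$ for all $k$.*

(iii) *In case* (A), *$\hat a_k>0$, $|\hat b_k/\hat a_k-1/2|\le C\delta$, and (7) holds for all $k$. If in addition $H_0\succ0$, all $\phi_k\ge0$, and $\bar H\bar z\ne0$, then $\liminf_{k\to\infty}k2^{-k}\|H_k\|>0$.*

We first analyze (3), (4) under abstract conditions on $H_k$ and $\theta^k$. We then verify these conditions for each method by induction.

### 4.1 The rescaled iteration

For $z$ near $\bar z$, define the smooth mappings

$$
Z(z)=\Pi(z)Z,\qquad p(z)=Z(z)^{\mathrm T}\bar Hz,\qquad m(z)=-Y(z)\bar Hz.
$$

Since $\bar H\bar z\in K^\perp$, we have $m(\bar z)=0$ and $p(z)=Z(z)^{\mathrm T}\bar H(z-\bar z)$. Hence $p(\bar z)=0$ and $p'(\bar z)=Z^{\mathrm T}\bar H$. By (9) and (10),

$$
\Pi H(\bar\lambda+m(z))z=\Pi(z)\bar Hz=O(\|p(z)\|). \tag{16}
$$

Introduce

$$
t_k=2^{-k}t_0,\qquad z^k=x^k/t_k,\qquad d^k=z^{k+1}-z^k,\qquad w^k=z^k-d^k=-s^k/t_{k+1},
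$$

$$
J_k=(P^\perp+t_k^{-1}P)F'(x^k),\qquad\nu^{k+1}=(P+t_k^{-1}P^\perp)(\lambda^{k+1}-\bar\lambda),\qquad\mu^k=P(\lambda^k-\bar\lambda).
$$

Suppose that $z^k$ is bounded and $\theta^k=O(t_k^2)$. Then $J_k=J(z^k)+O(t_k)$, and dividing (3) by $t_{k+1}$ gives

$$
H_kw^k=2\bar Hz^k+2J_k^{\mathrm T}\nu^{k+1}+O(t_k). \tag{17}
$$

Equation (4) becomes

$$
F'(x^k)d^k=\big(F'(x^k)x^k-2F(x^k)\big)/t_k=-F'(0)z^k+O(t_k^2),
$$

because the quadratic terms cancel. Consequently,

$$
J_kd^k=-F'(0)z^k+O(t_k),\qquad\Pi^\perp z^{k+1}=O(t_k\|d^k\|+t_k^2). \tag{18}
$$

Now fix $q\in(1/2,1]$, $\Gamma>0$, and nonsingular symmetric matrices $M_k$ with $M_0=Z^{\mathrm T}H_*Z$ that converge to a nonsingular $M$. Put $S_k=\Pi+q^k\Pi^\perp$. The abstract conditions at index $k$ are:

(H1) $\|\theta^k\|\le\Gamma t_k^2$ and, if $k\ge1$, $\|(H_k-H(\lambda^k))w^{k-1}\|\le\Gamma t_k$.

(H2) $\|S_kH_kS_k\|\le\Gamma$.

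(H3) $\|Z^{\mathrm T}H_kZ-M_k\|\le\varepsilon$.

Condition (H2) allows $\{H_k\}$ to be unbounded. The constants in $O(\cdot)$ may depend on the fixed objects, including $\Gamma$. They do not depend on $\varepsilon$, $\delta$, the iteration indices or the trajectory. We always choose $\Gamma$ first, then $\varepsilon$, and then $\bar\delta$.

Let $\alpha^k=Z^{\mathrm T}d^k$. For $k\ge1$ set

$$
e^k=(p(z^k),\alpha^{k-1}),\qquad\Delta^k=w^k-w^{k-1}=2d^{k-1}-d^k,
$$

$$
\omega_k=t_k+\|P^\perp(\lambda^k-\bar\lambda)\|+q^{-k}\big(\|\Pi^\perp z^k\|+\|\Pi^\perp z^{k-1}\|\big).
$$

Define linear operators $A_k$ by

$$
A_k(p,\alpha)=(p+W\alpha',\alpha'),\qquad\alpha'=M_k^{-1}\big(2(M_k-W_k)\alpha-p\big).
$$

They converge to the operator $A$ obtained by replacing $M_k,W_k$ with $M,W$. The equation $A(p,\alpha)=\zeta(p,\alpha)$ means that $p=(2(M-W)-\zeta M)\alpha$ and $(\zeta-1)p=\zeta W\alpha$. Eliminating $p$ shows that the eigenvalues of $A$ are the roots of (11). So the spectral radius of $A$ is $\rho(M)$.

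**Lemma 1** *Let $\varepsilon$ be sufficiently small and $k\ge1$. Suppose that (4) holds at index $k-1$, that* (H1)–(H3) *hold at index $k$, and that*

$$
\max\{\|z^{k-1}-\bar z\|,\ \|z^k-\bar z\|,\ \|\lambda^k-\lambda_*^k\|,\ t_0,\ \omega_k\}\le\varepsilon. \tag{19}
$$

*Then (3), (4) at index $k$ has a unique solution, and*

$$
\|d^{k-1}\|+\|d^k\|+\|S_k^{-1}\Delta^k\|=O(\|e^k\|+\omega_k), \tag{20}
$$

$$
e^{k+1}=A_ke^k+O(\varepsilon\|e^k\|+\omega_k), \tag{21}
$$

$$
2\mu^{k+1}=\mu^k+m(z^k)+O(\|e^k\|+\omega_k), \tag{22}
$$

$$
\|P^\perp(\lambda^{k+1}-\bar\lambda)\|+q^{-k}\|\Pi^\perp z^{k+1}\|=O\big(t_k+t_kq^{-k}(\|e^k\|+\omega_k)\big). \tag{23}
$$

*Proof* The matrix $J_k$ has rank $l$. Let $Z_k$ be obtained by projecting the columns of $Z$ onto $\ker J_k=\ker F'(x^k)$. Then $Z_k=Z(z^k)+O(t_k)$. The columns of $Z(z^k)$ lie in $K$, and $t_kq^{-k}\le t_0\le\varepsilon$. Hence $S_k^{-1}Z_k=Z+O(\varepsilon)$. By (H2) and (H3),

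$$
Z_k^{\mathrm T}H_kZ_k=(S_k^{-1}Z_k)^{\mathrm T}(S_kH_kS_k)(S_k^{-1}Z_k)=M_k+O(\varepsilon).
$$

This matrix is nonsingular, so the linear system (3), (4) has a unique solution.

For $j=k-1,k$, the first relation in (18) gives $J(\bar z)d^j=O(\varepsilon\|d^j\|+\omega_k)$. Therefore

$$
d^j=Z\alpha^j+O(\varepsilon\|\alpha^j\|+\omega_k). \tag{24}
$$

Since $\Delta^k=3z^k-2z^{k-1}-z^{k+1}$, the second relation in (18) gives $q^{-k}\Pi^\perp\Delta^k=O(\varepsilon\|d^k\|+\omega_k)$. With $r_k=\varepsilon(\|\alpha^{k-1}\|+\|\alpha^k\|)+\omega_k$, we obtain

$$
S_k^{-1}\Delta^k=Z(2\alpha^{k-1}-\alpha^k)+O(r_k). \tag{25}
$$

Next, $w^{k-1}=z^k-2d^{k-1}$, so (H1) and (9) yield

$$
H_kw^k=H_k\Delta^k+\bar Hz^k+J_k^{\mathrm T}\mu^k-2H(\lambda^k)d^{k-1}+O(\omega_k).
$$

Comparison with (17) gives

$$
J_k^{\mathrm T}(2\nu^{k+1}-\mu^k)=-\bar Hz^k+H_k\Delta^k-2H(\lambda^k)d^{k-1}+O(\omega_k). \tag{26}
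$$

Multiply (26) by $Z_k^{\mathrm T}$, and factor $Z_k^{\mathrm T}H_k\Delta^k$ through $S_kH_kS_k$ as above. By (24) and (25),

$$
0=-p(z^k)+M_k(2\alpha^{k-1}-\alpha^k)-2W_k\alpha^{k-1}+O(r_k).
$$

For small $\varepsilon$, this implies

$$
\alpha^k=M_k^{-1}\big(2(M_k-W_k)\alpha^{k-1}-p(z^k)\big)+O(\varepsilon\|e^k\|+\omega_k),
$$

and (20) follows from (24), (25). In particular, $z^{k+1}=\bar z+O(\varepsilon)$. Hence $p(z^{k+1})=p(z^k)+Z^{\mathrm T}\bar Hd^k+O(\varepsilon\|d^k\|)$, which with (24) proves (21).

By (H2) and (20), $S_kH_k\Delta^k=O(\|e^k\|+\omega_k)$. Multiply (26) by $P(J_kJ_k^{\mathrm T})^{-1}J_k=Y(z^k)\Pi+O(t_k)$. Since $t_k\le q^k$, this gives (22). Equation (26) also gives $\nu^{k+1}=O(1+q^{-k}(\|e^k\|+\omega_k))$. As $P^\perp(\lambda^{k+1}-\bar\lambda)=t_kP^\perp\nu^{k+1}$, estimate (23) follows from this bound, (18) and (20). □

**Lemma 2** *Let $\max\{1/2,\rho(M)\}<q<1$. There is $\varepsilon>0$ such that the following holds for all sufficiently small $\delta$ and all $N\ge0$. Suppose that (13) holds, that (3), (4) hold for $k<N$, and that* (H1)–(H3) *hold for $k\le N$. Then (3), (4) at index $N$ has a unique solution, and for $k\le N$*

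$$
z^k=\bar z+O(\delta),\qquad\|d^k\|+\|p(z^k)\|+\|\lambda^{k+1}-\lambda_*^{k+1}-m(z^k)\|=O(\delta q^k), \tag{27}
$$

$$
\|\Pi^\perp z^k\|+\|\Pi^\perp z^{k+1}\|=O\big(\delta(q/2)^k\big),\qquad S_k^{-1}\Delta^k=O(\delta q^k)\ \ (k\ge1). \tag{28}
$$

*Proof* The first step is uniquely defined, since $J_0$ has rank $l$ and $Z_0^{\mathrm T}H_0Z_0=M_0+O(\delta)$. By (18), (17) and adaptedness,

$$
J_0d^0=O(\delta),\qquad Z_0^{\mathrm T}H_0d^0=Z_0^{\mathrm T}(H_0-2\bar H)z^0+O(t_0)=O(\delta).
$$

Thus $d^0=O(\delta)$. Then (17) and (10) give $\nu^1=O(1)$ and $2\mu^1=\mu_*+O(\delta)$. It follows that $e^1$, $\omega_1$ and $\lambda^1-\lambda_*^1$ are $O(\delta)$.

Call an index $k\ge1$ *good* if (19) holds and $\|e^k\|+\omega_k\le q^k$. Index 1 is good for small $\delta$. Suppose that $1,\dots,j$ are good, where $j\le N$. At these indices the right-hand side of (23) is $O(t_k)$. Hence

$$
\omega_k=O(\delta2^{-k}),\qquad 1\le k\le j+1.
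$$

Fix $q_1\in(\rho(M),q)$ and a norm $|\cdot|$ whose operator norm satisfies $|A|<q_1$. If $\varepsilon$ is small, (21) gives $|e^{k+1}|\le q_1|e^k|+O(\delta2^{-k})$ for $k$ beyond a fixed index. At the finitely many earlier indices it gives $|e^{k+1}|=O(|e^k|+\delta)$. So $e^k=O(\delta q^k)$ for $k\le j+1$. By (20), $d^k$ and $S_k^{-1}\Delta^k$ are $O(\delta q^k)$ for $k\le j$. Summing, $z^k=\bar z+O(\delta)$ for $k\le j+1$.

Let $\beta^k=\mu^k-2^{-k}\mu_*-m(z^k)$. Then $\beta^1=O(\delta)$, and (22) gives $2\beta^{k+1}=\beta^k+O(\delta q^k)$. Since $q>1/2$, we obtain for $k\le j+1$

$$
\lambda^k-\lambda_*^k-m(z^k)=\beta^k+P^\perp(\lambda^k-\bar\lambda)=O(\delta q^k).
$$

None of the constants depends on $j$. Hence $j+1$ is good if $\delta$ is below a threshold independent of $j$. Induction gives all the assertions. □

### 4.2 Estimates for the perturbations and the updates

By Taylor's formula there is $\Gamma_0$, independent of $\Gamma$, such that

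$$
\|\theta_k(-t_{k+1}w^k)\|\le\Gamma_0t_k^2,\qquad\|y^k/t_{k+1}+H(\lambda^{k+1})w^k\|\le\Gamma_0t_{k+1}. \tag{29}
$$

These bounds hold whenever $t_0$ is small, $\|z^k\|,\|w^k\|\le\|\bar z\|+1$, and the multiplier involved is within distance 1 of the segment $[\bar\lambda,\lambda_*]$. We always take $\Gamma\ge\Gamma_0$.

Consider a quasi-Newton trajectory under the assumptions of Lemma 2, with $M_k=M$. Put

$$
u^k=H_kw^k,\qquad v^k=-y^k/t_{k+1},\qquad g^k=H(\bar\lambda+m(z^k))z^k,\qquad h=J(\bar z)^{\mathrm T}\mu_*.
$$

The secant equation reads $H_{k+1}w^k=v^k$. By (29), it implies (H1) at index $N+1$. From (9), (16), (27) and (29), for $k\le N$ we have

$$
v^k=g^k+2^{-k-1}h+O(\delta q^k),\qquad g^k=\bar H\bar z+O(\delta),\qquad\Pi g^k=O(\delta q^k). \tag{30}
$$

By (H2) and (28), we also have

$$
u^0=H_*\bar z+O(\delta),\qquad u^k=v^{k-1}+H_k\Delta^k,\qquad S_kH_k\Delta^k=O(\delta q^k)\quad(k\ge1). \tag{31}
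$$

Let $R=\|\bar H\bar z\|+\|H_*\bar z\|+\|h\|+1$, which does not depend on $\Gamma$. The matrix $Z^{\mathrm T}$ annihilates $\bar H\bar z$, $H_*\bar z$ and $h$. Hence, for small $\delta$ and $k\le N$,

$$
\|S_ku^k\|,\ \|S_kv^k\|\le Rq^k,\qquad Z^{\mathrm T}u^k,\ Z^{\mathrm T}v^k=O(\delta q^k). \tag{32}
$$

For the Broyden class we must also control the denominators. Set

$$
a_k=\langle u^k,w^k\rangle=\hat a_k/t_{k+1}^2,\qquad b_k=\langle v^k,w^k\rangle=\hat b_k/t_{k+1}^2,
$$

$$
a_*=\langle H_*\bar z,\bar z\rangle,\qquad\kappa_k=\kappa(z^k,\bar\lambda+m(z^k)),\qquad\sigma=2q^2.
$$

**Lemma 3** *Assume* (A), *except possibly* (S), *and fix $\underline a>0$. Then $\Gamma$ can be chosen so that, for small $\delta$, the assumptions of Lemma 2 imply for $k\le N$*

$$
2^k(2b_k-a_k)=\frac{t_0}2\kappa_k+O(\delta\sigma^k),\qquad2^ka_k=a_*+\frac{t_0}2\sum_{j<k}\kappa_j+O(\delta). \tag{33}
$$

*If, in addition,*

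$$
2^ka_k\ge\frac{\underline a}{k+1},\qquad\frac15\le\frac{b_k}{a_k}\le\frac34\qquad\forall k\le N, \tag{34}
$$

*then $H_{N+1}$ is well defined and* (H1)–(H3) *hold at index $N+1$.*

*Proof* Note that $\sigma<1$. Take

$$
\Gamma=\Gamma_0+\|H_*\|+1+(6+36\bar\phi)R^2\,\underline a^{-1}(1-\sigma)^{-2}.
$$

Let $\ell=L(\cdot,\lambda^{k+1})$. By (3) and (5), $t_{k+1}u^k=\ell'(x^k)$ and $t_{k+1}v^k=\ell'(x^k)-\ell'(x^{k+1})$. Expanding $\ell'(x^k)-2\ell'(x^{k+1})$ at the origin and using (27), we get

$$
2v^k-u^k=-\frac{\ell'(0)}{t_{k+1}}-2H(\lambda^{k+1})d^k+t_{k+1}\ell'''(0)[z^k,z^k]+O(t_k\delta q^k).
$$

We take the inner product of each term with $w^k$, noting that $t_k\le\delta q^k$.

The vector $\ell'(0)=F'(0)^{\mathrm T}(\lambda^{k+1}-\bar\lambda)$ lies in $K^\perp$, and $\ell'(0)/t_{k+1}=u^k+O(1)$ is bounded by (32). By (28), the first term contributes $O(\delta(q/2)^k)=O(\delta q^{2k})$. For the second term, (27)–(29) and (32) give

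$$
\langle H(\lambda^{k+1})d^k,w^k\rangle=\langle S_k^{-1}d^k,S_kv^k\rangle+O(t_k\delta q^k)=O(\delta q^{2k}).
$$

By (27), the third term contributes $t_{k+1}\kappa_k+O(t_kq^k)$. Thus $2b_k-a_k=t_{k+1}\kappa_k+O(\delta q^{2k})$, which is the first relation in (33).

For $1\le k\le N$, symmetry of $H_k$ and the secant equation give

$$
a_k-b_{k-1}=\langle S_k(u^k+v^{k-1}),S_k^{-1}\Delta^k\rangle=O(\delta q^{2k}).
$$

Therefore $2^ka_k=2^{k-1}a_{k-1}+t_0\kappa_{k-1}/2+O(\delta\sigma^k)$. Since $a_0=a_*+O(\delta)$, summation gives the second relation in (33).

Now assume (34). Formula (6) reads

$$
a_k(H_{k+1}-H_k)=-u^k(u^k)^{\mathrm T}+\frac{a_k}{b_k}v^k(v^k)^{\mathrm T}+\phi_k\Big(\frac{a_k}{b_k}v^k-u^k\Big)\Big(\frac{a_k}{b_k}v^k-u^k\Big)^{\mathrm T}.
$$

If a matrix $X$ satisfies $\|X^{\mathrm T}u^k\|,\|X^{\mathrm T}v^k\|\le rq^k$ for all $k\le N$, then

$$
\|X^{\mathrm T}(H_{N+1}-H_0)X\|\le\frac{(6+36\bar\phi)r^2}{\underline a}\sum_{k\ge0}(k+1)\sigma^k=\frac{(6+36\bar\phi)r^2}{\underline a(1-\sigma)^2}.
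$$

By (32), we may take $X=S_{N+1}$ and $r=R$, which gives (H2). We may also take $X=Z$ and $r=O(\delta)$, which gives (H3) for small $\delta$. Condition (H1) was verified above. □

### 4.3 Proof of Theorem 2

Suppose that the method is well defined and satisfies (H1)–(H3) for all $k$. By (27) and (28), $\{z^k\}$ converges to some $z^\infty\in K$ with $z^k-z^\infty=O(\delta q^k)$ and $p(z^\infty)=0$. Set $\lambda^\infty=\bar\lambda+m(z^\infty)$. By (16), $(z^\infty,\lambda^\infty)$ is a critical pair, and (27) gives (14). In the quasi-Newton cases, (32) shows that $\{u^k\}$ is bounded and $\Pi u^k\to0$. Since $w^k\to z^\infty\ne0$, this proves (15).

It remains to establish (H1)–(H3) by induction, together with (ii) and (iii). In cases (A) and (B), conditions (H1)–(H3) hold at index 0 for small $\delta$.

*Case* (A). Use Lemma 3 with $\underline a=a_*/2$, and suppose that (H1)–(H3) hold for $k\le N$. Consider $\Psi:K\times\Lambda\to K$, $\Psi(z,\lambda)=\Pi H(\lambda)z$. Its derivative at $(\bar z,\bar\lambda)$ is $(\xi,\mu)\mapsto\Pi\bar H\xi+\Pi J(\bar z)^{\mathrm T}\mu$. A vector $x\in K$ orthogonal to the range satisfies $J(\bar z)x=0$ and $Z^{\mathrm T}\bar Hx=0$. Since $W$ is nonsingular, $x=0$. So the derivative is surjective.

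By (16), (27) and (28), $\Psi(\Pi z^k,\bar\lambda+m(z^k))=O(\delta q^k)$. Theorem 1 then provides a critical pair within $O(\delta q^k)$ of $(z^k,\bar\lambda+m(z^k))$. Hence (S) implies $\kappa_k\ge-O(\delta q^k)$. For small $\delta$, (33) now gives

$$
2^ka_k\ge a_*/2,\qquad b_k/a_k=1/2+O(\delta)\qquad\forall k\le N.
$$

Thus (34) holds, and Lemma 3 completes the induction. This also proves the first part of (iii).

Under the additional assumptions in (iii), all $H_k$ are positive definite, so $\|H_{k+1}\|\ge\|v^k\|^2/b_k$. By (30), $v^k\to H(\lambda^\infty)z^\infty$, which is nonzero for small $\delta$. By (33), $b_k=O((k+1)2^{-k})$. This proves the rest of (iii).

*Case* (B). Set

$$
R_1=2\gamma\big(\|h\|+\|(H_*-\bar H)\bar z\|\big)/\|\bar z\|,\qquad\Gamma=\Gamma_0+\|H_*\|+R_1+1.
$$

Suppose that (H1), (H3) and $\|H_k\|\le\Gamma$ hold for $k\le N$. The last bound implies (H2). By (28), (30) and (31),

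$$
v^0-u^0=(\bar H-H_*)\bar z+h/2+O(\delta),\qquad v^k-u^k=-2^{-k-1}h+O(\delta q^k)\quad(1\le k\le N).
$$

Since $\|w^k\|\ge\|\bar z\|/2$, summing (8) gives $\|H_{N+1}-H_*\|\le R_1+O(\delta)$. Hence $\|H_{N+1}\|\le\Gamma$. If $l=n$, condition (H3) is void. If $H_*\bar z=\bar H\bar z$, then $R_1=0$, and both (H3) and (ii) follow. Condition (H1) follows from (29).

*Case* (C). Take $M_k=W_k$, so that $M=W$ and $\rho(M)=0$. Let $\Gamma\ge\Gamma_0$ bound $\|H(\lambda)\|$ within distance 1 of $[\bar\lambda,\lambda_*]$. Here $\|H_0-H_*\|=O(\delta)$, which changes only the constants in Lemma 2.

Suppose that the steps $k<N$ exist and satisfy (H1)–(H3). Then $z^N=\bar z+O(\delta)$ and $\lambda^N=\lambda_*^N+O(\delta)$. So (H2) and (H3) hold at index $N$, and the second part of (H1) is trivial.

For each $\theta$ with $\|\theta\|\le\Gamma t_N^2$, Lemma 2 with $\theta^N=\theta$ gives a unique step $s(\theta)$. It is affine in $\theta$, and $\|s(\theta)\|\le(\|\bar z\|+1)t_{N+1}$. By (29), the continuous mapping $\theta\mapsto\theta_N(s(\theta))$ sends this ball into itself. By Brouwer's theorem it has a fixed point, which yields a stationary point of the subproblem within $(\|\bar z\|+1)t_{N+1}$ of $x^N$.

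The stationary points within that distance form a compact set, so a nearest one exists. By (29), any nearest one satisfies (H1). This completes the induction. □

*Remark 1* By Proposition 1, suitable pairs exist generically under SOSC and 2-regularity of $F$ in some direction of $K$. For any regular pair, (B) holds with $H_*=\bar H$, and (C) holds with $\lambda_*=\bar\lambda$. Since $\bar z\notin\ker J(\bar z)$, every $M\succ0$ equals $Z^{\mathrm T}H_*Z$ for some adapted $H_*\succ0$. So if $W\succ0$ and (S) holds, case (A) applies to positive definite initial matrices throughout the second range in (12).

*Remark 2* The multiplier $\lambda_*$ need not be close to $\bar\lambda$. If $W\succ0$ and $\lambda_*$ is any multiplier satisfying SOSC, then all $W_k\succ0$. Every neighborhood of $(0,\lambda_*)$ then contains an open set from which the LCL multipliers converge to critical multipliers near $\bar\lambda$.

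*Remark 3* Relations (15) are the properties of the quasi-Newton matrices that [9] assumes as (QN1), (QN2). There, (QN1) is motivated by boundedness of $\{H_k\}$. Assertion (iii) shows that boundedness can fail for BFGS while (15) holds.

## 5 Sharpness of the assumptions

In the usual analysis of SQP with a fixed reduced matrix $M$ at a nondegenerate minimizer, stability requires the eigenvalues of $M^{-1}W$ to lie in $(0,2)$. The first range in (12) is the smaller interval $(1/2,6/5)$. We now show that this restriction, and the sign condition, reflect the actual behavior of the methods.

**Theorem 3** *Let $(\bar z,\bar\lambda)$ be a regular critical pair.*

(i) *Let $H_*$ be symmetric with $H_*\bar z=\bar H\bar z$, and let $M=Z^{\mathrm T}H_*Z$ be nonsingular with $\rho(M)>1$. There is $\varepsilon>0$ with the following property. For every $\delta>0$, there is a nonempty open set of triples $(t_0,z^0,H_0)$ satisfying (13) from which no SQP trajectory with symmetric matrices obeying (5) satisfies*

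$$
\max\{\|z^k-\bar z\|,\ \|\lambda^{k+1}-\bar\lambda\|,\ \|H_k-H_*\|\}\le\varepsilon\quad\forall k\ge0. \tag{35}
$$

(ii) *Let $H_*$ be adapted, and assume* (A) *with* (S) *replaced by $\kappa(\bar z,\bar\lambda)<0$. For all sufficiently small $\delta$ and all initial data (13), the method reaches an iteration at which Powell's test (7) fails.*

*Proof* (i) Take $q=1$, $M_k=M$ and $\Gamma=\Gamma_0+\|H_*\|+1$. Since $\mu_*=0$, we have $A_k=A$. Suppose that (35) holds with small $\varepsilon$, and that $\|\Pi^\perp z^0\|<t_0$. Then (H1)–(H3) hold for all $k$. By (17), $\{\nu^k\}$ is bounded, and with (18) this gives $\omega_k=O(t_0)$. For small $t_0$, Lemma 1 therefore yields

$$
e^{k+1}=Ae^k+O(\varepsilon\|e^k\|+t_0)\quad\forall k\ge1.
$$

Write $e=e_++e_-$, where $e_+$ lies in the spectral subspace of $A$ for eigenvalues of modulus greater than 1, and $e_-$ lies in the complementary one. Choose $\eta>0$ and norms on these subspaces such that $|Ae_+|\ge(1+3\eta)|e_+|$ and $|Ae_-|\le(1+\eta)|e_-|$. If

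$$
|e_+^k|\ge|e_-^k|,\qquad\varepsilon|e_+^k|\ge t_0, \tag{36}
$$

then, for small $\varepsilon$, both components of the remainder have norm at most $\eta|e_+^k|$. Hence $|e_+^{k+1}|\ge(1+2\eta)|e_+^k|\ge|e_-^{k+1}|$. So (36) at $k=1$ makes $\{e^k\}$ unbounded, contradicting (35).

It remains to find initial data giving (36) at $k=1$. Take $t_0=\tau^2$, $z^0=\bar z+\tau Z\chi$ and $H_0=H_*+\tau D$, with $D$ symmetric and $\tau\to0+$. As in the first paragraph of the proof of Lemma 2, $d^0=O(\tau)$. By (18), $d^0=Z\alpha^0+O(\tau^2)$. Multiply (17) by $Z_0^{\mathrm T}=Z(z^0)^{\mathrm T}+O(\tau^2)$ and use $H_*\bar z\in K^\perp$. Together with the expansion of $p$, this gives

$$
M\alpha^0=\tau\big((M-2W)\chi+Z^{\mathrm T}D\bar z\big)+O(\tau^2),\qquad p(z^1)=W(\tau\chi+\alpha^0)+O(\tau^2).
$$

The vectors $\chi$ and $Z^{\mathrm T}D\bar z$ can be prescribed independently, so $\lim e^1/\tau$ can be any vector. Choose it nonzero and in the expanding subspace. For small $\tau$, the inequalities (13), (36) at $k=1$, and $\|\Pi^\perp z^0\|<t_0$ all hold strictly. By continuity of the first step, they hold on an open set.

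(ii) Suppose that (7) holds at every iteration reached. We show by induction that (H1)–(H3) hold for all $k$, using Lemma 3 with $\underline a=a_*/32$. It suffices to verify (34). Put $\bar\kappa=-\kappa(\bar z,\bar\lambda)>0$. For small $\delta$, (27) gives $-2\bar\kappa\le\kappa_k\le-\bar\kappa/2$.

If $kt_0\bar\kappa\le a_*/4$, then (33) gives $2^ka_k\ge a_*/2$ and $b_k/a_k=1/2+O(\delta)$.

Otherwise $t_0\kappa_k/2<-a_*/(16k)$. Since $\{k\sigma^k\}$ is bounded, (33) and (7) give, for small $\delta$,

$$
-\frac35\,2^ka_k\le2^k(2b_k-a_k)\le-\frac{a_*}{32k}.
$$

Hence $2^ka_k\ge a_*/(32k)$ and $1/5\le b_k/a_k<1/2$.

Thus (34) holds in both cases. The process is therefore infinite, with $a_k>0$ for all $k$. But (33) gives $2^ka_k\to-\infty$, a contradiction. □

*Remark 4* Assertion (i) shows that the conclusion of Theorem 2 in case (B) fails when $\rho(M)>1$. It does not exclude convergence to a critical multiplier after the trajectory violates (35). By (ii), when $\kappa(\bar z,\bar\lambda)\ne0$, damped BFGS behaves differently on the two halves of the critical line. We do not determine what happens after damping begins, nor whether the bound $1/\sqrt2$ in (A) can be raised.

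## 6 Extensions to arbitrary initial matrices and to mixed constraints

When $l=n$, adaptedness and the spectral conditions are void, and attraction occurs from a large set of starting points. In this case the primal iteration is Newton's method for $F(x)=0$, whose behavior is classical [4]. The new assertion concerns the multipliers.

**Corollary 1** *Let $l=n$, and let $\det J(z)\ne0$ for some $z\in K$. Consider LCL with any fixed $\lambda^0$, SQP with the PSB update and any fixed symmetric $H_0$, or SQP with the damped BFGS update and any fixed $H_0\succ0$. Let $\Omega$ be the set of points $x^0$ from which $x^k\to0$ with ratio $1/2$ and $\{\lambda^k\}$ converges to a critical multiplier.*

*As $r\to0$, the set $\Omega$ contains a fraction $1-o(1)$ of the volume of the ball $\{\|x\|<r\}$ for LCL and PSB. For damped BFGS it contains a fraction at least $1/2-o(1)$, and $1-o(1)$ if $f'''(0)=0$ and $F'''(0)=0$.*

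*Proof* Fix $\hat\lambda\in\Lambda$. By (9) and (10), each $z\in K$ with $\det J(z)\ne0$ forms a critical pair with exactly one multiplier, namely $\lambda(z)=\hat\lambda-Y(z)H(\hat\lambda)z$. This pair is regular, and $\lambda(\tau z)=\lambda(z)$ for $\tau\ne0$.

Define $\psi(z)=z-J(z)^{-1}F'(0)z$ wherever $J(z)$ is invertible. This rational mapping takes values in $K$ and fixes the points of $K$ in its domain. It satisfies $\psi(\tau z)=\tau\psi(z)$ for $\tau\ne0$. Hence the set $U$ of unit vectors $z$ with $\det J(z)\ne0$ and $\det J(\psi(z))\ne0$ is open and of full measure in the sphere.

Let $z\in U$ and $x^0=t_0z^0$, with $(t_0,z^0)\to(0,z)$. Relations (17) and (18) remain valid with $\hat\lambda$ in place of $\bar\lambda$. They show that $z^1\to\psi(z)$, that $w^0\to2z-\psi(z)$, and that $\lambda^1$ tends to a point of $\Lambda$. The vector $2z-\psi(z)$ is nonzero: it equals $z$ if $z\in K$, and lies outside $K$ otherwise.

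It follows that $v^0$ has a limit, and so does $H_1$. For damped BFGS the limit of $H_1$ is positive definite. Thus Theorem 2 applies to the process started at $x^1$, with the pair $(\psi(z),\lambda(\psi(z)))$, provided that (S) holds in the BFGS case.

The function $\kappa(\psi(z),\lambda(\psi(z)))$ is rational, homogeneous and odd. If it vanishes identically, (S) holds for every $z\in U$. Otherwise it is positive on an open subset of $U$ of half the measure of the sphere. Finally, any compact set of admissible directions has a common threshold for $t_0$. Exhausting the admissible directions by compact sets proves the assertions. □

Example 1 of [9] has $n=l=2$, quadratic data and $\det J(z)=2z_1$. For all three methods, the fraction of nearby starting points attracted to its critical multiplier $(-1/2,-1/2)$ therefore tends to one. This agrees with [9, Table 1], where all ten runs of MINOS and all ten runs of SNOPT converge slowly to that multiplier.

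Finally, add to (1) constraints $G(x)\le0$, with $G$ of class $C^4$ and $G(0)\le0$. Let $I$ be a subset of the indices active at the origin. Following [9, Definition 2], a multiplier is *critical with respect to $I$* if its inequality components vanish outside $I$ and it is critical for

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0,\ G_I(x)=0. \tag{37}
$$

The reduction to (37) in [9] assumes that the active sets of the subproblems stabilize. In our setting this can be proved.

**Corollary 2** *Let the assumptions of Theorem 2, case* (A), *hold for (37), with $H_*\succ0$. Suppose that the components of $\bar\lambda$ and $\lambda_*$ corresponding to $G_I$ are positive, and that $G_i'(0)\bar z<0$ for all active $i\notin I$. Then, for small $\delta$ and all initial data (13), full-step BFGS SQP for the mixed problem, with or without damping, has active set $I$ at every iteration. Its primal iterates converge to the origin with ratio $1/2$, and its multipliers converge to a multiplier critical with respect to $I$.*

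*Proof* Take the trajectory given by Theorem 2 for (37), and extend its multipliers by zeros. Their components in $I$ are positive, since $\lambda^k=\lambda_*^k+O(\delta)$. For active $i\notin I$,

$$
G_i(x^k)+G_i'(x^k)s^k=t_{k+1}\big(G_i'(0)z^{k+1}+O(t_k)\big)<0.
$$

The linearizations of the inactive constraints are also negative. So each step satisfies the Karush–Kuhn–Tucker conditions of the mixed subproblem.

Since $H_k\succ0$, this step is the unique solution of that subproblem. Its multiplier is unique because the Jacobian of $(F,G_I)$ at $x^k$ has full row rank. The vectors $y^k$ are therefore the same for both problems, and the two trajectories coincide by induction. □

## References

1. Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)
2. Decker, D.W., Kelley, C.T.: Broyden's method for a class of problems having singular Jacobian at the root. SIAM J. Numer. Anal. **22**, 566–574 (1985)
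3. Fernández, D., Izmailov, A.F., Solodov, M.V.: Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J. Optim. **20**, 3312–3334 (2010)
4. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. **35**, 95–111 (1980)
5. Guillemin, V., Pollack, A.: Differential Topology. Prentice-Hall, Englewood Cliffs (1974)
6. Ioffe, A.D., Tihomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979)
7. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
8. Izmailov, A.F., Solodov, M.V.: On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. **117**, 271–304 (2009)
9. Izmailov, A.F., Solodov, M.V.: On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. Math. Program. **126**, 231–257 (2011)
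10. Izmailov, A.F., Solodov, M.V.: Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP **23**, 1–26 (2015)
11. Izmailov, A.F., Uskov, E.I.: Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Math. Program. **152**, 33–73 (2015)
12. Mannel, F.: On the convergence of Broyden's method and some accelerated schemes for singular problems. arXiv:2111.12393 (2021)
13. Murtagh, B.A., Saunders, M.A.: A projected Lagrangian algorithm and its implementation for sparse nonlinear constraints. Math. Program. Study **16**, 84–117 (1982)
14. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
15. Powell, M.J.D.: A fast algorithm for nonlinearly constrained optimization calculations. In: Numerical Analysis, Lecture Notes in Mathematics, vol. 630, pp. 144–157. Springer, Berlin (1978)
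16. Robinson, S.M.: A quadratically convergent algorithm for general nonlinear programming problems. Math. Program. **3**, 145–156 (1972)
17. Sarabi, E.: Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187 (2020)
18. Uskov, E.I.: On the attraction of Newton's method to critical Lagrange multipliers. Zh. Vychisl. Mat. Mat. Fiz. **53**, 1272–1286 (2013)
19. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
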